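# A Short Proof That Favourite Tuples Can Be Found with Few Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tatti and Gionis (KDD 2023) gave a one-pass algorithm that finds a nearly best tuple, under an unknown linear utility, with a logarithmic number of pairwise comparisons. We give a short, self-contained proof of their main theorem, with the same parameters and failure probability. The proof rests on a determinant that doubles, a scan of the tuples in order of utility, and the rank of one tuple within the pool. It needs neither the imported packing lemma nor the leave-one-out analysis of the original proof, and it improves the dependence on the dimension.

We also clarify the role of the sorting routine, which the pseudocode leaves open. Binary insertion achieves the published bound except on astronomically long streams, where we show that it can fail. Insertion that first checks a predicted position achieves the bound for every stream length.

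## 1 Introduction

A user searching a large database can rarely write down a scoring function, but can usually say which of two tuples is better. It is therefore natural to ask how many such answers are needed to find a tuple that is almost the user's favourite.

Zhang, Tatti and Gionis [14] answer this question for linear utilities. Their algorithm reads $n$ tuples once, in random order. It sorts small samples by asking the user, and each sorted sample becomes a *filter* that discards later tuples without further questions. A held-out *pool* decides when a sample is large enough. Their main theorem bounds the number of comparisons by $O(t\log t\log n)$ with probability at least $1-1/n$. Here $t=16d\ln(2d/\epsilon)$, where $d$ is the dimension and $\epsilon$ is the tolerated loss.

Their proof estimates the fraction of the database that a sample prunes, and then argues in both directions that the pool measures this fraction accurately. Our starting point is that the accuracy of the pool is never needed. We bound the size of a sample by looking only at the sample and the pool, and we bound the number of samples by symmetry alone. Table 1 compares the two proofs.

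**Table 1: The two proofs, step by step.**

| Step | Zhang et al. [14] | This paper |
|---|---|---|
| Geometry | Packing lemma for subset sums, imported from [5] | A determinant doubles (Lemma 5) |
| Samples are small | Repeated deletion, symmetrization, then a tail bound | One scan, then a tail bound (Lemma 6) |
| Samples are few | A second tail bound and a union bound over pool tests | The rank of one tuple (Lemma 7) |
| Scale of a sample | $d\log(2d/\epsilon)$ | $d\log(2/\epsilon)$ |

This paper makes three contributions. (*i*) We prove the theorem from first principles, using no concentration result beyond Hoeffding's inequality. (*ii*) We avoid an incorrect step of the original proof, which asserts that with probability $1-1/n$ every sample has at most $4t$ tuples. (*iii*) We show that the choice of sorting routine matters only when $n>2^{t^t}$, and we give a routine that covers this range too.

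Section 2 fixes the setting and Section 3 credits the ideas we use. Section 4 states the algorithm and its guarantee, Section 5 treats very long streams, and Section 6 concludes. The appendices contain complete proofs.

## 2 Problem definition

We use the setting of [14]. A database $D$ consists of $n\ge2$ vectors of Euclidean norm at most 1, called tuples. The dimension $d$ of their span is the *intrinsic dimension*, and all our linear algebra takes place in this span. An unknown unit vector $u$ defines $\mathrm{util}(x)=u^Tx$. An oracle, shown two tuples, names the one of higher utility. Let $x^*$ be the best tuple and let $c=\mathrm{util}(x^*)$.

**Problem 1** (Interactive regret minimization). Given $\epsilon\in(0,1]$, use few comparisons to find an *$\epsilon$-regret tuple*, that is, some $x\in D$ with $\mathrm{util}(x^*)-\mathrm{util}(x)\le\epsilon c$.

An $\epsilon/c$-regret tuple is thus one whose utility is at least $c-\epsilon$.

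**Assumption 1.** The utilities of the tuples are distinct, and $c\ge0$.

The tuples arrive in uniformly random order and are read once. Memory is measured in stored tuples. All constants hidden by $O(\cdot)$ are absolute.

## 3 Related work

**Inference from comparisons.** The algorithm and the theorem are due to Zhang et al. [14], and theirs is the only earlier proof that we know. It builds on the inference technique of Kane, Lovett, Moran and Zhang [6] and on a lemma of Kane, Lovett and Moran [5]. From these works we keep one observation: adding a telescoping sum turns coefficients in $[-1,1]$ into non-negative ones. Kane et al. [6] remark that sample compression can replace their symmetrization, at the price of a weaker bound. Hopkins et al. [4] use a lossless form of compression to learn in bounded memory. Our scan also extracts a small subsample, but only within the analysis.

**Proof techniques.** Our tools are known, and the contribution is their use for this algorithm. Comparing a determinant with a trace is standard in linear bandits [1]. Lemma 5 is closest to the bound of Russo and Van Roy [8] on the eluder dimension of linear functions. Lemma 6 scans items in sorted order and reveals membership in the sample only when it matters, as Karger, Klein and Tarjan [7] do in their sampling lemma for spanning trees. The rank argument of Lemma 7 underlies distribution-free tolerance limits [13] and conformal prediction [12].

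**Sorting by a linear function.** Kane et al. [5] reduce the cost of offline sorting with the method of Fredman [2]. Section 5 needs an online routine. We obtain one from the leave-one-out property of support vectors [11] and backwards analysis [9].

## 4 Finding a tuple: binary insertion

Let $S=\{x_1,\dots,x_s\}$ be listed from best to worst. We say that $S$ *prunes* $x$ if $x$ is within distance $\epsilon$ of the cone

$$C(S)=\Big\{x_1+\sum_{j<s}\alpha_j(x_{j+1}-x_j):\ \alpha_j\ge0\Big\}.$$

The empty set prunes nothing. Pruning has two immediate properties.

- **Safety.** If $S$ prunes $x$, then $\mathrm{util}(x)\le\mathrm{util}(x_1)+\epsilon$. This holds because each $x_{j+1}-x_j$ has negative utility and $\|u\|=1$.
- **Monotonicity.** If $S\subseteq T$, then $T$ prunes whatever $S$ prunes. Indeed, each consecutive difference of $S$ is a sum of consecutive differences of $T$, and so is $x_1$ minus the best tuple of $T$. Taking $|S|=1$ shows that $T$ prunes its own members.

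The following listing merges Algorithms 1 and 2 of [14].

> **Algorithm 1** (Zhang, Tatti and Gionis), with parameters $p$, $\theta$, $\epsilon$.
>
> Start with an empty pool $P$ and an empty open sample $S$. For each arriving tuple $x$:
>
> 1. If a closed sample prunes $x$, discard $x$.
> 2. Otherwise, if $|P|<p$, put $x$ in $P$.
> 3. Otherwise, add $x$ to $S$ and sort $S$ by comparisons. If $S$ now prunes at least $\theta p$ tuples of $P$, delete those tuples, close $S$, and open an empty sample.
>
> At the end, return the best among the tuples of $P$ and the top tuples of all samples, open or closed.

**Theorem 1** (Zhang et al. [14, Theorem 1]). *Let $p=\lceil64\ln2n\rceil$, $\theta=5/8$ and $t=16d\ln(2d/\epsilon)$. Under Assumption 1, Algorithm 1 returns an $\epsilon/c$-regret tuple. With probability at least $1-1/n$, it makes at most $O(t\log t\log n)+p$ comparisons.*

The count depends on how Step 3 sorts. We first consider binary insertion, which [14] suggests as one option. Throughout, $p$ and $\theta$ are as in Theorem 1, and

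$$k=1+\lfloor4d\log_2(3/\epsilon)\rfloor .$$

Note that $d\le k\le d\,(8+6\ln(1/\epsilon))\le t$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 always returns an $\epsilon/c$-regret tuple. With probability at least $1-1/n$, it stores $O(k\log n)$ tuples and, using binary insertion, makes at most*

$$O\big((k\log k+\log\log n)\log n\big)+p$$

*comparisons.*

This gives Theorem 1 whenever $n\le2^{t^t}$. Since $t>11$, that range includes every database with at most $2^{10^{11}}$ tuples, whatever $d$ and $\epsilon$ are. Appendix A proves Theorem 2.

## 5 Finding a tuple: guided insertion

The term $\log\log n$ in Theorem 2 cannot be removed by a better analysis.

**Proposition 3.** *Let $d=1$ and $\epsilon=1/4$. For every sufficiently large multiple $n$ of 4, there is an instance on which the following holds with probability at least $1/(2\sqrt n)$: the first sample reaches size $\Omega(\log n)$, and binary insertion makes $\Omega(\log n\log\log n)$ comparisons.*

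Here $t$ is constant, so Theorem 1 cannot hold for all $n$ with binary insertion. The proposition also refutes the claim in [14] that, with probability $1-1/n$, no sample exceeds size $4t$. The argument for that claim applies a tail bound that is valid for a fixed sample, but centres it at an expectation taken over the sample.

A different sorting routine gives the bound for every $n$ and leaves the samples, the pool and the output unchanged. For a sorted set $S$, let $w(S)$ be the shortest vector $w$ such that

$$w^T(x-y)\ge1\quad\text{for all }x,y\in S\text{ with }x\text{ better than }y.$$

A large multiple of $u$ satisfies these constraints, so $w(S)$ exists, and it is unique by strict convexity. Computing it requires no comparisons.

*Guided insertion* tentatively places a new tuple $x$ directly after the tuples $y\in S$ with $w(S)^Ty>w(S)^Tx$. It checks this position against the at most two neighbours, and uses binary search only if the check fails.

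**Theorem 4.** *With guided insertion, Theorem 2 holds with at most $O(k\log(2d)\log n)+p$ comparisons. In particular, Theorem 1 holds for all $n$, $d$ and $\epsilon$.*

Appendix B proves Proposition 3 and Theorem 4.

## 6 Conclusion

The guarantee of Zhang, Tatti and Gionis follows from three facts. A sorted list in which no tuple is pruned by its predecessors is short. Consequently, a sample soon passes the pool test. Finally, passing the test removes half of the remaining tuples in expectation. We have not treated oracles with ties, where a filter depends on the arrival order of its sample. It would be interesting to adapt the scan to that case.

## A Proofs for Section 4

We begin with the geometry.

**Lemma 5.** *Let $x_1,\dots,x_{\ell+1}\in D$ be listed from best to worst. If none of them is pruned by the set of its predecessors, then $\ell+1\le k$.*

*Proof.* Put $v_j=x_{j+1}-x_j$ and $A_j=\epsilon^2I+\sum_{i<j}v_iv_i^T$. Fix $j\le\ell$ and let $w=A_j^{-1}v_j$. Then

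$$x_{j+1}=x_j+A_jw=x_1+\sum_{i<j}(1+v_i^Tw)\,v_i+\epsilon^2w$$

and

$$v_j^TA_j^{-1}v_j=w^TA_jw=\epsilon^2\|w\|^2+\sum_{i<j}(v_i^Tw)^2 .$$

If this last quantity were at most 1, every coefficient $1+v_i^Tw$ would be non-negative and $\|\epsilon^2w\|\le\epsilon$. The predecessors of $x_{j+1}$ would then prune it. Hence

$$\det A_{j+1}=(1+v_j^TA_j^{-1}v_j)\det A_j>2\det A_j .$$

Let $y=\ell/d$. By the AM–GM inequality for eigenvalues, together with $\|v_i\|\le2$ and $y/2\le2^{y/2}$,

$$\epsilon^22^{y}\le(\det A_{\ell+1})^{1/d}\le\frac{\operatorname{tr}A_{\ell+1}}d\le\epsilon^2+4y\le9\cdot2^{y/2}.$$

Therefore $y\le4\log_2(3/\epsilon)$. ∎

**Rounds.** A *round* takes a sequence $X=(y_1,\dots,y_N)$ of distinct tuples. Its pool $P$ consists of the first $p$ tuples, and we write $S_m=\{y_{p+1},\dots,y_{p+m}\}$. Let $s$ be the least $m$ for which $S_m$ prunes at least $5p/8$ tuples of $P$. Let $X'$ be the subsequence of $X$ that $S_s$ does not prune. If there is no such $m$, put $s=\max(N-p,0)$ and $X'=\emptyset$.

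Algorithm 1 performs exactly the rounds on $X_1,X_2,\dots$, where $X_1$ is the stream and $X_{i+1}=X_i'$. The next two lemmas concern one round on a fixed set in uniformly random order.

We use Hoeffding's inequality for sampling without replacement [3, 10] in the following form. Let $Z$ be the size of the intersection of a fixed set with a uniformly random $r$-element subset of a finite ground set. Then each of the events $Z\ge\mathbb EZ+r/8$ and $Z\le\mathbb EZ-r/8$ has probability at most $e^{-r/32}$.

**Lemma 6.** *For every integer $0\le j\le p$, we have $\Pr[s>8k+j]\le2e^{-j/32}$.*

*Proof.* Let $m=8k+j$. We may assume $N>p+m$, since otherwise $s\le m$. Condition on the set $P\cup S_m$, and label each of its tuples P or S according to its part. This labelling is uniformly random.

Scan these tuples from best to worst, maintaining a set $K$ that is initially empty. If $K$ prunes the current tuple, skip it. Otherwise write down its label, and add the tuple to $K$ if the label is S. After the scan, append the labels of the skipped tuples, from best to worst. The resulting word determines the labelling, because the scan can be replayed from it. The word is therefore a uniformly random arrangement of $p$ letters P and $m$ letters S.

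By Lemma 5, the scan writes at most $k\le m/8$ letters S. If $s>m$, then $S_m$ fails to prune more than $3p/8$ pool tuples. None of these is skipped, as $K\subseteq S_m$, so the scan writes more than $3p/8$ letters P. According to whether or not the scan writes at least a quarter of the word, one of the following holds.

- The first $\lceil(p+m)/4\rceil$ letters include at most $m/8$ letters S, while the expected number is at least $m/4$.
- The first $\lfloor(p+m)/4\rfloor$ letters include more than $3p/8$ letters P, while the expected number is at most $p/4$.

These events have probabilities at most $e^{-m/32}$ and $e^{-p/32}$, and $m,p\ge j$. ∎

**Lemma 7.** $\mathbb E|X'|\le|X|/2$.

*Proof.* If $N\le p$, then $X'$ is empty. Otherwise at most $3p/8$ pool tuples lie in $X'$, so it suffices to show that $\Pr[y_j\in X']\le1/2$ for each $j>p$.

Condition on $y_{p+1},\dots,y_{j-1}$ and on the set $Q=P\cup\{y_j\}$. List $Q$ in the order in which its members are first pruned by $S_1,\dots,S_{j-p-1}$. Put the members that are never pruned last, and break ties by utility. The conditioning fixes this list, and $y_j$ is a uniformly random member of it.

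If $y_j\in X'$, then $s\le j-p-1$, and $S_s$ prunes at least $5p/8$ members of $Q$ but not $y_j$. By monotonicity, all of these precede $y_j$ in the list. This has probability at most $1-\frac{5p/8}{p+1}$, which is at most $1/2$ since $p\ge4$. ∎

To apply these lemmas repeatedly, define the *record* of a round to be the sequence $X$ with the members of $X'$ replaced by blanks.

**Lemma 8.** *Given the records of rounds $1,\dots,i-1$, the samples of those rounds are determined, and $X_i$ is a fixed set in uniformly random order.*

*Proof.* Consider a round with $X'\neq\emptyset$. By monotonicity, the members of $X'$ lie outside $S_s$ and are pruned by none of $S_1,\dots,S_s$. Permuting them among the blanks therefore changes neither the sample nor the count in any pool test. So all ways of filling the blanks yield the same $s$ and the same record, and they are equally likely. Induction on $i$ finishes the proof. ∎

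*Proof of Theorem 2.* If $x^*$ ends in a sample or in the pool, it is returned. Otherwise some sample prunes it. By safety, the top tuple of that sample, and hence the output, has utility at least $c-\epsilon$.

Let $s_i$ be the sample size in round $i$, and let $L=\lceil\log_2(8n^2)\rceil$. By Lemmas 6 and 8,

$$\Pr[s_i>8k+j\mid\text{earlier records}]\le3e^{-j/32}\qquad(0\le j\le p).\tag{1}$$

We write 3 in place of 2 so that Appendix B can reuse the calculation. We exclude three bad events.

*There are more than $L$ non-empty rounds.* By Lemmas 7 and 8, this has probability at most $\mathbb E|X_{L+1}|\le n2^{-L}\le1/(8n)$.

*Some $s_i$ exceeds $8k+p$.* At most $n$ rounds are non-empty, so by (1) this has probability at most $3ne^{-p/32}\le3/(4n)$.

*The total excess is large.* Let $z_i=\min(p,\max(s_i-8k,0))$. Given the earlier records, (1) yields

$$\mathbb E\,e^{z_i/64}\le1+\sum_{j\ge0}\big(e^{(j+1)/64}-e^{j/64}\big)\,3e^{-j/32}=1+3e^{1/64}<5 .$$

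Thus $\mathbb E\,e^{(z_1+\dots+z_L)/64}\le5^L$. Since $e^{148/64}>10$, Markov's inequality shows that $z_1+\dots+z_L>148L$ has probability at most $2^{-L}\le1/(8n)$.

With probability at least $1-1/n$, none of these events occurs. In that case

$$\sum_i s_i\le(8k+148)L,\tag{2}$$

which gives the memory bound. At most $8kL$ insertions cost at most $\lceil\log_2 8k\rceil$ comparisons each. The remaining ones number at most $148L$ and cost at most $\lceil\log_2(8k+p)\rceil$ each. Selecting the output costs at most $L+p$. The total is $O((k\log k+\log\log n)\log n)+p$. ∎

## B Proofs for Section 5

*Proof of Proposition 3.* Take $D=\{1/n,2/n,\dots,1\}$, $u=1$ and $m=\lfloor\frac16\log_2n\rfloor$. In the first round, $S_m\subseteq(0,1/4]$ with probability at least $(1/4-m/n)^m\ge8^{-m}\ge n^{-1/2}$.

Condition on such an $S_m$. By safety, no subset of it prunes a tuple above $1/2$. The pool is a uniformly random $p$-element subset of $D\setminus S_m$, and at most half of that set lies in $(0,1/2]$. By Hoeffding's inequality, the first $m$ pool tests all fail with probability at least $1-e^{-p/32}\ge1/2$. Binary insertion then makes at least $\sum_{j\le m}\lfloor\log_2j\rfloor=\Omega(m\log m)$ comparisons. ∎

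**Lemma 9.** *Suppose that a fixed set of at most $m$ tuples is sorted by guided insertion, in uniformly random order. The probability of making more than $m\log_2(40d)$ comparisons is at most $2^{-m}$.*

*Proof.* By the Karush–Kuhn–Tucker conditions, a feasible vector equals $w(T)$ exactly when it is a non-negative combination of differences $x-y$ whose constraints are tight. By Carathéodory's theorem for cones, $d$ differences suffice, and they involve at most $2d$ tuples. For every other $x\in T$, the same combination shows that $w(T\setminus\{x\})=w(T)$. Inserting such an $x$ into $T\setminus\{x\}$ therefore passes the check.

Let $c_j$ be the cost of the $j$-th insertion. Condition on the set $T$ of the first $j$ tuples and on the sequence of later tuples. This fixes all later costs and leaves the $j$-th tuple uniform in $T$. A passed check gives $c_j\le2$. A failed check has probability at most $2d/j$ and gives $c_j\le2+\lceil\log_2j\rceil$. The conditional expectation of $2^{c_j}$ is thus at most

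$$4+\frac{2d}{j}\cdot8j\le20d .$$

Applying this for $j=1,2,\dots$ in turn gives $\mathbb E\,2^{\sum_jc_j}\le(20d)^m$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.* The sorting routine does not affect the regret. Let $q_i$ be the number of comparisons in round $i$, and put

$$b_i=\max\big(s_i,\ \lceil q_i/\log_2(40d)\rceil\big).$$

The record of the round determines $b_i$. Let $m=8k+j$ with $0\le j\le p$. If $b_i>m$, then either $s_i>m$, or inserting the first $m$ tuples after the pool (all of them, if there are fewer) would cost more than $m\log_2(40d)$. By Lemmas 6, 8 and 9, this has probability at most $2e^{-j/32}+2^{-m}\le3e^{-j/32}$, given the earlier records.

So (1) holds with $b_i$ in place of $s_i$, and the derivation of (2) applies unchanged. With probability at least $1-1/n$, there are at most $L$ non-empty rounds and $\sum_ib_i\le(8k+148)L$. The memory is then $O(k\log n)$, and the number of comparisons is at most

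$$(8k+148)L\log_2(40d)+L+p=O(k\log(2d)\log n)+p .$$

Since $d\le k\le t$, this is at most $O(t\log t\log n)+p$, as Theorem 1 asserts. ∎
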